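# A Note on the Price of Jordan Squares in SOS Relaxations over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Muramatsu proved the convergence of a sparse SOS (sum of squares) relaxation whose multipliers are sums of squares in Euclidean Jordan algebras. We show that it can need a much higher order than the relaxation with ordinary matrix sums of squares, already for 2×2 constraints.

- For maximizing the squared norm over the ball of radius $\sqrt m$ in $\mathbb R^m$, written in the standard way with $m$ second-order cones, the matrix relaxation is exact at order 1. The sparse and dense Jordan relaxations need order $\Theta(\sqrt m)$ for relative error 1/2.
- On a chain of $k+1$ blocks with one second-order cone constraint and no interior point, the sparse Jordan relaxation of order $r\ge8$ has error $\exp(-\Theta(\sqrt r/2^k))$. The sparse matrix relaxation and the dense Jordan relaxation are exact at orders 1 and 3.
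- For $m$ constraints of size 2×2 and degree at most $d$, together with scalar inequalities, a matrix infeasibility certificate of order $d$ yields a dense Jordan certificate of order $(2m+1)d$. Linear growth in $m$ is necessary.

The last two lower bounds survive every constant congruence of the cone constraints.

**Key words.** Polynomial Optimization Problem, Symmetric Cone, Euclidean Jordan Algebra, Sum of Squares, Sparsity, Degree Lower Bound

## 1 Main results

Let $(\mathcal E,\circ)$ be a Euclidean Jordan algebra with associative inner product $\bullet$ and cone of squares $\mathcal E_+$. We consider a POP (polynomial optimization problem) that minimizes a real polynomial $f$ subject to finitely many polynomial constraints $g(x)\in\mathcal E_+$. The algebra may depend on the constraint, and $\mathcal E=\mathbb R$ gives a scalar inequality. The variables are covered by *blocks*, and each constraint is assigned to a block containing its variables.

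Let $\mathcal J_r$ be the convex cone generated by the polynomials

$$q^2\qquad\text{and}\qquad g\bullet(F\circ F).$$

Here $q$ is a real polynomial in one block, $F$ is an $\mathcal E$-valued polynomial in the block of $g$, and both have degree at most $r$. If $\zeta^*$ is the optimal value, the error of the *sparse Jordan relaxation of order $r$* is

$$\delta_r=\zeta^*-\sup\{\zeta: f-\zeta\in\mathcal J_r\}.$$

Kojima and Muramatsu [9] proved that $\delta_r\to0$ when $f$ is a sum of block polynomials, the POP is feasible, the blocks have the running intersection property, and each block is Archimedean. The last condition means that the terms of the block generate a polynomial whose nonnegativity set is compact. Their order also counts the degree of $g$, which shifts $r$ by at most 2 in our examples. Using a single block gives their dense relaxation [8], with cone $\mathcal J_r^{\rm den}$ and error $\delta_r^{\rm den}\le\delta_r$.

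We mostly use the algebras $\mathcal S^2$ and $\mathcal H^2$ of real symmetric and complex Hermitian 2×2 matrices, with $A\bullet B=\operatorname{tr}AB$ and Frobenius norm $\|\cdot\|$. These are the Jordan algebras of the second-order cones of dimensions 3 and 4.

For matrix constraints there is also the *matrix relaxation* [6, 15]; see [11] for sparse versions. It replaces $g\bullet F^2$ by $v^*gv$, where $v$ is a polynomial vector of degree at most $r$, real for $\mathcal S^2$ and complex for $\mathcal H^2$. We write $\mathcal M_r$ for its sparse cone, $\delta_r^{\rm mat}$ for the corresponding error, and $\mathcal M_r^{\rm den}$ for its dense cone. Taking the columns of $F$ as the vectors $v$ shows that $\mathcal J_r\subset\mathcal M_r$.

One may hope to strengthen the convergence theorem of [9] by showing that the Jordan relaxation keeps pace with the matrix relaxation. This fails on a very simple problem. For $m\ge2$ and $R>0$, put $s_j=y_j-y_{j-1}$ and consider

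$$\begin{array}{ll}\text{minimize}&-\sum_{j=1}^m x_j^2\\[2pt] \text{subject to}& G_j=\begin{pmatrix}1&x_j\\x_j&s_j\end{pmatrix}\in\mathcal S^2_+,\quad 0\le y_{j-1}\le R,\quad 0\le y_j\le R\quad(j=1,\dots,m),\end{array}\tag{1}$$

with blocks $(x_j,y_{j-1},y_j)$. The cone constraint is the usual form $\|(2x_j,s_j-1)\|\le s_j+1$ of $x_j^2\le s_j$. The feasible vectors $x$ form the ball of radius $\sqrt R$, so $\zeta^*=-R$.

**Theorem 1** *For problem (1), $\delta_1^{\rm mat}=0$, and the following hold.*

*(a) If $2\le r\le\sqrt R/48$, then*

$$\frac14\min\Big\{m,\frac{R^{3/2}}{192\,r}\Big\}\le\delta_r^{\rm den}\le\delta_r\le\min\Big\{m,\frac{20R^{3/2}}{r}\Big\}.$$

*(b) For every $r\ge1$ we have $\delta_r\le\min\{m,R^2/(2r-1)^2\}$. If $R=m$, then $\delta_r^{\rm den}\ge(m-1)(1-60r/\sqrt m)$.*

*(c) For every simple Euclidean Jordan algebra $\mathcal E$ of rank at least 2, the constraints $G_j\in\mathcal S^2_+$ have an equivalent affine formulation over $\mathcal E_+$ for which (a) and (b) remain true.*

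For $R=m$, every order $r=o(\sqrt m)$ therefore misses the optimal value by a factor $2-o(1)$, and relative error 1/2 takes order $\Theta(\sqrt m)$. For $R=(mr)^{2/3}$ with $4\le r^2\le m/48^3$, the relative error is $\Theta((m/r^2)^{1/3})$.

In the second example, sparsity and Jordan squares are harmless separately but costly together. For $k\ge1$, take variables $Y\in\mathcal H^2$, $z\in\mathbb C^2$ and $y_0,\dots,y_k\in\mathbb R$, and consider

$$\begin{array}{ll}\text{minimize}&-y_k\\ \text{subject to}&Y\in\mathcal H^2_+,\quad\|Y\|^2+|z|^2\le1,\quad-1\le y_0\le-z^*Yz,\\ &y_j^2\le y_{j-1}\le1\quad(j=1,\dots,k).\end{array}\tag{2}$$

Block 0 is $(Y,z,y_0)$, which has nine real variables, and block $j$ is $(y_{j-1},y_j)$. Feasibility forces $y=0$, so $\zeta^*=0$.

**Theorem 2** *For problem (2), $\delta_1^{\rm mat}=0$ and $\delta_3^{\rm den}=0$. There is an absolute constant $C$ such that, for all $k\ge1$ and $r\ge8$,*

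$$\exp\Big(-\frac{C\sqrt r}{2^k}\Big)\le\delta_r\le\exp\Big(-\frac{\sqrt r}{4\cdot2^k}\Big).$$

*The lower bound holds with the same $C$ if $Y\in\mathcal H^2_+$ is replaced by $AYA^*\in\mathcal H^2_+$ for any constant invertible matrix $A$.*

Thus error 1/2 takes order $\Theta(4^k)$ as $k\to\infty$. Both (1) and (2) satisfy all the assumptions of [9].

The closest earlier result is due to Kapelevich, Coey and Vielma [7]. They observed that $(1+x^2,1-x^2,2x)$ is not a sum of Jordan squares, and they reported numerical gaps between Jordan and matrix formulations. Up to a sign and a factor, their vector is the multiplier that solves (1). We know of no earlier lower bound on the increase in order caused by this difference.

For scalar constraints, lower bounds go back to Stengle [16] and Grigoriev [5]; see also [1] and the sharp rates announced in [2]. These cannot separate the Jordan and matrix relaxations, which coincide for scalar constraints. For sparse scalar relaxations, [10] gives upper bounds on the error, and [13] studies exactness and its failure.

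We borrow three ideas. Extremal properties of Chebyshev polynomials were used for SOS lower bounds in [16]. The geometric nodes behind the exponent $\sqrt r$ come from Newman's rational approximation of $|x|$ [12]. Repeated squaring is a standard amplification device; see [14].

Section 2 proves Theorems 1 and 2. Section 3 treats dense infeasibility certificates.

## 2 Proof

### 2.1 Random points and polynomial inequalities

Our lower bounds use bounded random points, which need not be feasible. Suppose that

$$\mathbb E[g\bullet F^2]\ge0\quad\text{for every constraint $g$ and every $F$ allowed at order $r$.}\tag{3}$$

Then $\mathbb E$ is nonnegative on the corresponding cone. Hence the error is at least $\zeta^*-\mathbb Ef$, and $-1$ is not in the cone. Condition (3) is automatic for a constraint that the random point always satisfies.

For upper bounds, note that multiplying a certificate within one block by $q^2$, with $q$ in that block, raises its order by at most $\deg q$. We also use the Markov–Lukács theorem: a polynomial of degree at most $2d+1$ that is nonnegative on $[a,b]$ equals $(t-a)\sigma_1+(b-t)\sigma_2$, where $\sigma_1,\sigma_2$ are sums of squares of polynomials of degree at most $d$.

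For a Hermitian polynomial matrix $G$ and a polynomial vector $v$,

$$v^*Gv+\tfrac12(1+\|G\|^2)|v|^2=\tfrac12|v+Gv|^2+\tfrac12\big(\|G\|^2|v|^2-|Gv|^2\big).\tag{4}$$

By Lagrange's identity for each row of $G$, this is a sum of squares of real polynomials of degree at most $\deg G+\deg v$.

Finally, let $T_N$ be the Chebyshev polynomial, and let $a_i=\sin^2\frac{(2i-1)\pi}{4N}$ $(i=1,\dots,N)$ be the zeros of $T_N(1-2t)$. For every complex polynomial $P$ of degree less than $N$,

$$a_i\ge\frac1{4N^2},\qquad\sum_{i=1}^N\frac1{a_i}=2N^2,\qquad|P(0)|\le\frac1N\sum_{i=1}^N\frac{|P(a_i)|}{\sqrt{a_i}}.\tag{5}$$

The first relation follows from $\sin t\ge2t/\pi$ on $[0,\pi/2]$, and the second from $T_N'(1)/T_N(1)=N^2$. The third is Lagrange interpolation, since the $i$th basis polynomial has modulus $\frac1N\cot\frac{(2i-1)\pi}{4N}$ at 0.

### 2.2 Proof of Theorem 1

When working in one block we omit the index $j$. If $Ks_j-x_j^2$ belongs to one of our cones for all $j$, where $K\ge1$, then so does

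$$KR-\sum_jx_j^2=\sum_j(Ks_j-x_j^2)+K(R-y_m)+Ky_0.$$

The error is then at most $(K-1)R$. The vector $v=(x,-1)^T$ gives $v^TGv=s-x^2$, so $\delta_1^{\rm mat}=0$.

For $F=\begin{pmatrix}p&q\\q&u\end{pmatrix}$, expansion gives

$$G\bullet F^2=(p+xq)^2+(q+xu)^2+(s-x^2)(q^2+u^2).\tag{6}$$

**Lower bounds.** We prove that, if $8\le8r\le\sqrt R$ and $0<\xi\le1$, then

$$\delta_r^{\rm den}\ge(m-1)\,\xi\Big(1-\frac{48\,m\xi r}{R^{3/2}}-\frac{12r}{\sqrt R}\Big).\tag{7}$$

Taking $\xi=\min\{1,R^{3/2}/(192mr)\}$ gives the lower bound in (a). Taking $\xi=1$ gives the one in (b), which is trivial when $60r>\sqrt m$.

Use (5) with $N=2r$. Then $R\ge16N^2$, so $Ra_i\ge4$. Put

$$\omega_i=\frac{6\xi}{NR^{3/2}a_i^2},\qquad\eta=\sum_i\omega_ia_i=\frac{24\,\xi r}{R^{3/2}}.$$

We have $\sum_i\omega_i\le4N^2\eta\le3/4$. Let $\gamma_1,\dots,\gamma_{m-1}$ be independent, each equal to $a_i$ with probability $\omega_i$ and to 0 otherwise. Set $t_0=1$, $t_j=t_{j-1}(1-\gamma_j)$ for $0<j<m$, and $t_m=0$. Define

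$$y_j=R(1-t_j),\qquad x_j=\pm\sqrt{s_j/2+\xi t_{j-1}^2}\quad(j<m),\qquad x_m=\pm\sqrt{s_m},$$

with independent uniform signs. The scalar constraints and $G_m\in\mathcal S^2_+$ always hold.

To check (3) for $G_j$ with $j<m$, let $F$ have degree at most $r$ in all the variables. Condition on all $\gamma_l$ with $l\ne j$. This fixes $t=t_{j-1}\in(0,1]$, and $s_j=Rt\gamma_j$. Let $\mathbb E_\pm$ denote the average over all the signs. It removes every monomial having an odd exponent in some $x_l$, so

$$\mathbb E_\pm[x_jqu]=x_j^2P,$$

where $P$ has degree at most $2r-1$ in $(x,y)$ and is even in each $x_l$. As functions of $\gamma_j$, each $y_l$ is affine and each $x_l^2$ is a polynomial of degree at most 2. Hence $P=P(\gamma_j)$ is a polynomial of degree less than $N$.

If $\gamma_j=0$, then $s_j=0$ and $x_j^2=\xi t^2\le1$. By (6),

$$G_j\bullet F^2\ge(1-x_j^2)q^2+2x_jqu\ge2x_jqu,$$

so $\mathbb E_\pm[G_j\bullet F^2]\ge-2\xi t^2|P(0)|$.

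If $\gamma_j=a_i$, then $\xi t^2\le s_j/4$. Thus $s_j-x_j^2\ge s_j/4$ and $x_j^2\ge s_j/2$. Since $\mathbb E_\pm|qu|\ge|x_j||P(a_i)|$, (6) gives

$$\mathbb E_\pm[G_j\bullet F^2]\ge\frac{s_j}2\,\mathbb E_\pm|qu|\ge\frac{s_j^{3/2}}{2\sqrt2}|P(a_i)|\ge\frac{t^2}3(Ra_i)^{3/2}|P(a_i)|.$$

Averaging over $\gamma_j$, we obtain at least

$$2\xi t^2\Big(\frac1N\sum_i\frac{|P(a_i)|}{\sqrt{a_i}}-|P(0)|\Big),$$

which is nonnegative by (5). This proves (3).

For $j<m$ we have $\mathbb Es_j\le R\eta$ and $\mathbb Et_{j-1}^2\ge(1-\eta)^{2(j-1)}\ge1-2m\eta$. Since $\sum_js_j=R$,

$$\mathbb E\sum_jx_j^2-R=\sum_{j<m}\mathbb E\big[\xi t_{j-1}^2-s_j/2\big]\ge(m-1)\big(\xi(1-2m\eta)-R\eta/2\big).$$

This is (7).

**Upper bounds.** Let $b,u,w$ be polynomials in $s$. The choices $(sb,-xb,u)$ and $(-xw,w,0)$ for the entries $(p,q,u)$ in (6) give

$$s(sb^2+u^2)-x^2(sb^2+2ub-b^2)\qquad\text{and}\qquad(1+s-x^2)w^2.\tag{8}$$

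Taking $w=1$ and summing over $j$ gives $\delta_1\le m$.

The polynomials $s$ and $R-s=(R-y_j)+y_{j-1}$ have certificates of order 0 in block $j$. So the Markov–Lukács theorem on $[0,R]$ can be used there. The block also generates $1+R-x_j^2$, and it generates $y(R-y)=\big(y(R-y)^2+y^2(R-y)\big)/R$ for $y=y_{j-1},y_j$. Hence it is Archimedean.

For $h>0$ and $n\ge1$, define a polynomial $\rho$ of degree $n-1$ by

$$1-(h+s)\rho(s)=\psi(s):=\frac{T_n(1-2s/R)}{T_n(1+2h/R)}.$$

By convexity of $T_n$ on $[1,\infty)$, we have $|\psi|\le\epsilon:=(1+2hn^2/R)^{-1}$ on $[0,R]$.

For (b), take $h=1$ and $n=2r-1$. As $n$ is odd, $1-\psi(s)$ has the sign of $1+s$ on all of $\mathbb R$. Thus $\rho$ is a sum of squares of polynomials of degree at most $r-1$. The first expression in (8) with $u=b$ equals $(1+s)(s-x^2)b^2$, so $(1-\psi)(s-x^2)\in\mathcal J_r$. By Markov–Lukács,

$$(1+\epsilon)s-(1-\epsilon)x^2=(1-\psi)(s-x^2)+s(\epsilon+\psi)+x^2(\epsilon-\psi)\in\mathcal J_r.$$

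We may therefore take $K=(1+\epsilon)/(1-\epsilon)=1+R/n^2$, which proves (b).

For (a), take $n=r-1$ and $h=R/n^2\ge1$. Then $\frac23\le(h+s)\rho\le\frac43$ on $[0,R]$. Add the two expressions in (8) with $u=1$, $b=\sqrt h\rho$ and $w=s\rho$. This gives $s\alpha-x^2\beta\in\mathcal J_r$, where

$$\alpha=1+hs\rho^2+(1+s)s\rho^2,\qquad\beta=sb^2+b(2-b)+s^2\rho^2.$$

Both have degree at most $2n$. On $[0,R]$ we have $\alpha\le1+\frac49+\frac{16}9<\frac{10}3$ and $0<b\le\frac43$, and therefore

$$\beta\ge\frac4{9\sqrt h}\Big(\frac h{h+s}+\frac{s^2}{(h+s)^2}\Big)\ge\frac1{3\sqrt h}.$$

With $K=10\sqrt h$, Markov–Lukács gives

$$Ks-x^2=3\sqrt h\,(s\alpha-x^2\beta)+s(K-3\sqrt h\,\alpha)+x^2(3\sqrt h\,\beta-1)\in\mathcal J_r.$$

Hence $\delta_r\le10R^{3/2}/(r-1)\le20R^{3/2}/r$.

**Other algebras.** We use the Peirce decomposition [4, Chapter IV] and the trace inner product. Let $c_1,\dots,c_\ell$ be a Jordan frame of $\mathcal E$. As $\mathcal E$ is simple, its Peirce space $\mathcal E_{12}$ contains an element $d$ with $d^2=c_1+c_2$. The span $\mathcal A$ of $c_1,c_2,d$ is a subalgebra isomorphic to $\mathcal S^2$. Replace $G$ by

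$$g=c_1+xd+sc_2+c_3+\dots+c_\ell.$$

Multipliers with values in $\mathcal A$ give the same upper bounds as before.

At our random points, either $G$ is positive semidefinite, or $s=0$ and $|x|\le1$. So its eigenvalues satisfy $\lambda_-\ge-1$ and $\lambda_++\lambda_-\ge0$. The other eigenvalues of $g$ equal 1.

The self-adjoint operator $L:F\mapsto g\circ F$ acts on each Peirce space of a Jordan frame of $g$ by the mean of the two corresponding eigenvalues. Its only possible negative eigenspace is therefore spanned by the idempotent of $\lambda_-$, which lies in $\mathcal A$. Since $L$ preserves $\mathcal A$, it is positive semidefinite on $\mathcal A^\perp$. Thus

$$g\bullet F^2=F\bullet LF\ge G\bullet F_{\mathcal A}^2,$$

where $F_{\mathcal A}$ is the orthogonal projection of $F$ onto $\mathcal A$. Condition (3) still holds, which proves (c). □

### 2.3 Proof of Theorem 2

**Exactness.** For $c>0$,

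$$2c(c-y_j)=(c-y_j)^2+(y_{j-1}-y_j^2)+(c^2-y_{j-1}).\tag{9}$$

So a certificate for $y_{j-1}\le c^2$ of order $r\ge1$ gives one for $y_j\le c$ of the same order. Since $-y_0=(-y_0-z^*Yz)+z^*Yz\in\mathcal M_1$, we get $\delta_1^{\rm mat}=0$.

Put $\tau=|z|^2$. Then $\tau z^*Yz=Y\bullet(zz^*)^2$. By (4) and the ball constraint, $\tau+z^*Yz$ has a certificate of order 2. Consequently

$$-\tau y_0,\qquad\tau-y_0,\qquad\tau(1+y_0),\qquad1-\tau\tag{10}$$

have Jordan certificates of order 2 within block 0. That block thus generates $1\pm y_0$, hence $1-y_0^2$, and it is Archimedean. Block $j\ge1$ generates $y_{j-1}(1-y_{j-1})$ and $1-y_j^2$, so it is Archimedean too.

In the dense relaxation,

$$-y_1^4=y_1^2(\tau-y_0)+(y_1^2+\tau)(y_0-y_1^2)-\tau y_0\in\mathcal J_3^{\rm den}.$$

For $c>0$, the polynomial $y_1^4-4c^3y_1+3c^4$ is nonnegative, hence a sum of squares. So $\frac34c-y_1\in\mathcal J_3^{\rm den}$, and (9) gives $\delta_3^{\rm den}=0$.

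**Upper bound.** Let $n=r-3\ge5$, $\epsilon=e^{-\sqrt n}$ and $\phi(t)=\prod_{i=0}^{n-1}(1+te^{i/\sqrt n})$. Newman's inequality [12] states that

$$|\phi(-t)|\le\epsilon\,\phi(t)\qquad(\epsilon\le t\le1).$$

Clearly $|\phi(-t)|\le1$ for $0\le t\le\epsilon$. Write $y=y_0$ and $D(y)=\epsilon^2(1+y^2\phi(-y)^2)$. The two inequalities show that $D-y^2\phi(y)^2\ge0$ on $[-1,0]$. By (10) and Markov–Lukács,

$$H:=D-y^3\phi(y)^2=\tau\big(D-y^2\phi(y)^2\big)+(\tau-y)y^2\phi(y)^2+(1-\tau)D$$

has a certificate of order $n+3=r$ in block 0.

For $2\epsilon^2\le y\le1$, the bounds $|\phi(-y)|\le\phi(y)$ and $\phi(y)\ge1$ give $H\le\epsilon^2-y^3/2$. For $0\le y\le2\epsilon^2$ we have $H\le2\epsilon^2-y^3$. With $\eta=(4\epsilon^2)^{1/3}$, it follows that

$$H\le\tfrac12(\eta^3-y^3)\le\tfrac32\eta^2(\eta-y)\qquad\text{on }[0,1].$$

By Markov–Lukács, $\frac32\eta^2(\eta-y)-H$ has a certificate of order $n+2$ in block 1. Hence $\eta-y_0\in\mathcal J_r$. Since $\eta\le e^{-\sqrt n/3}\le e^{-\sqrt r/4}$, (9) gives the upper bound.

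**Lower bound.** We need two lemmas.

**Lemma 3** *Let $r\ge1$, $0<\epsilon\le1/2$ and $\Gamma\ge1$. Let $\mu=\mu_-+\mu_+$ be a probability measure, where $\mu_-$ is a measure on $[-1/2,0)$ and $\mu_+$ is a measure on $[\epsilon,1/2]$. Assume that*

$$\int|Q|^2d\mu_-\le\Gamma\int|Q|^2d\mu_+\quad\text{for all complex polynomials $Q$ of degree at most $r$.}\tag{11}$$

*Put $M=156(r+1)^3\Gamma/\epsilon$ and $\lambda=(2M)^{-3}$. For every invertible complex 2×2 matrix $A$, there is a random triple $(Y,z,w)\in\mathcal H^2\times\mathbb C^2\times\mathbb R$ such that:*

1. *$w$ has law $\mu$, $z^*Yz=\lambda w$, and $\|Y\|^2+|z|^2\le1$.*
2. *$\mathbb E[(AYA^*)\bullet F^2]\ge0$ for every $\mathcal H^2$-valued polynomial $F$ of degree at most $r$ in $(Y,z,w)$.*

*Proof:* See Section 2.4. □

**Lemma 4** *Let $N\ge2$, $\epsilon=\frac12e^{-\sqrt N}$ and $\Lambda=4N^2e^{10\sqrt N}$. There is a nonzero finite measure $\nu$ on $[\epsilon,1/2]$ such that*

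$$\int|Q(-w)|^2d\nu\le\Lambda\int|Q(w)|^2d\nu$$

*for all complex polynomials $Q$ of degree less than $N$.*

*Proof:* Put $w_i=\frac12e^{-i/\sqrt N}$ for $0\le i<N$, and $\Pi(w)=\prod_i(w-w_i)$. Give $w_i$ the mass $\Pi(-w_i)^{-2}$. Since $\log\coth(t/2)$ is decreasing and has integral $\pi^2/4$ over $(0,\infty)$,

$$\frac{|\Pi(-w_i)|}{|\Pi'(w_i)|}=2w_i\prod_{j\ne i}\coth\frac{|i-j|}{2\sqrt N}\le2w_i\,e^{5\sqrt N}.$$

Lagrange interpolation now gives

$$\frac{|Q(-w_l)|}{|\Pi(-w_l)|}\le\sum_i\frac{|Q(w_i)|}{|\Pi'(w_i)|(w_i+w_l)}\le2e^{5\sqrt N}\sum_i\frac{|Q(w_i)|}{|\Pi(-w_i)|}.$$

Square, apply the Cauchy–Schwarz inequality, and sum over $l$. □

Apply Lemma 4 with $N=r+1$, and use its $\epsilon$ from now on. Let $\mu_-$ be the reflection of $\nu$ in the origin, and let $\mu_+=\frac\epsilon{2\Lambda}\nu$. Scale $\nu$ so that $\mu_-+\mu_+$ has mass 1. Lemma 4, applied to $Q(w)$ and to $Q(-w)$, gives (11) with $\Gamma=2\Lambda^2/\epsilon$, and also

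$$\int Q^2d\mu_+\le\frac\epsilon2\int Q^2d\mu_-\qquad(Q\text{ real},\ \deg Q\le r).\tag{12}$$

Take $(Y,z,w)$ from Lemma 3, and set

$$y_0=-\lambda w,\qquad y_j=(\lambda\epsilon/2)^{2^{-j}}\quad(j=1,\dots,k).$$

Lemma 3 gives (3) for the cone constraint. All scalar constraints always hold, except $y_0-y_1^2\ge0$. This constraint belongs to block 1 and $y_1$ is constant, so its multipliers are squares $Q(w)^2$ with $\deg Q\le r$.

The quantity $y_0-y_1^2=\lambda(-w-\epsilon/2)$ is at least $\lambda\epsilon/2$ on the support of $\mu_-$ and at least $-\lambda$ on the support of $\mu_+$. Thus (12) gives (3) for this constraint as well. We conclude that

$$\delta_r\ge(\lambda\epsilon/2)^{2^{-k}}.$$

Finally, $\log(2/(\lambda\epsilon))=O(\sqrt r)$, with a constant independent of $k$ and $A$. □

### 2.4 Proof of Lemma 3

By the singular value decomposition, $A$ is a positive multiple of $U\operatorname{diag}(\kappa,1)V$, where $U,V$ are unitary and $0<\kappa\le1$. The substitution $F\mapsto U^*FU$ removes $U$. The substitution $(Y,z)\mapsto(VYV^*,Vz)$ removes $V$, and it preserves degrees, norms and $z^*Yz$. So we may assume that $A=\operatorname{diag}(\kappa,1)$.

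Use (5) with $N=r+1$, and put $X_i=\frac32+Ma_i$. Draw $w$ from $\mu$. If $w<0$, set $X=3/2$. If $w>0$, choose $X$ uniformly from $X_1,\dots,X_N$. With an independent uniform angle $\theta$, define

$$x=\sqrt Xe^{\mathrm i\theta},\qquad s=X+w,\qquad Y=\frac1{2M}\begin{pmatrix}1&\bar x\\x&s\end{pmatrix},\qquad z=\frac1{2M}\begin{pmatrix}\bar x\\-1\end{pmatrix}.$$

Then $z^*Yz=\lambda(s-X)=\lambda w$. Since $X,s\le M+2$,

$$\|Y\|^2+|z|^2=(2+3X+s^2)/(2M)^2\le1.$$

This proves assertion 1.

Write $F=\begin{pmatrix}p&\bar q\\q&u\end{pmatrix}$ with $p,u$ real, and put $\Phi=2M(AYA^*)\bullet F^2$. Completing the squares in $p$ and $u$ gives

$$\begin{aligned}\Phi&=\kappa^2(p^2+|q|^2)+s(u^2+|q|^2)+2\kappa(p+u)\operatorname{Re}(\bar xq)\\&\ge(s+\kappa^2)\Big(|q|^2-\frac{(\operatorname{Re}\bar xq)^2}s\Big).\end{aligned}\tag{13}$$

If $w>0$, the bound $(\operatorname{Re}\bar xq)^2\le X|q|^2$ yields

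$$\Phi\ge w|q|^2\ge\epsilon|q|^2.\tag{14}$$

The function $q$ is a polynomial of degree at most $r$ in $x,\bar x,s,w$. It therefore has an expansion

$$q=\sum_{|n|\le r}X^{|n|/2}P_n(X,w)e^{\mathrm in\theta},$$

with polynomials $P_n$ of degree at most $r$. Put $\tilde q=q-P_0$.

If $w<0$, then $X=3/2$ and $1\le s\le3/2$. The average of $(\operatorname{Re}\bar xP_0)^2$ over $\theta$ is $\frac34|P_0|^2$. Using $(a+b)^2\le\frac43a^2+4b^2$, we get

$$\mathbb E_\theta(\operatorname{Re}\bar xq)^2\le|P_0|^2+6\,\mathbb E_\theta|\tilde q|^2=\mathbb E_\theta|q|^2+5\,\mathbb E_\theta|\tilde q|^2.$$

As $s\ge1$ and $s+\kappa^2\le5/2$, (13) gives

$$\mathbb E_\theta\Phi\ge-13\,W(w),\qquad\text{where}\quad W(w)=\sum_{n\ne0}(3/2)^{|n|}|P_n(3/2,w)|^2.\tag{15}$$

The term $n=0$ is absent from $W$, and every other term is magnified when $X$ is large. Indeed, for $n\ne0$, (5) gives

$$X_i^{|n|}\ge\frac M{6N^2}(3/2)^{|n|}.$$

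By (5) and the Cauchy–Schwarz inequality, we also have

$$|P_n(3/2,w)|^2\le2\sum_i|P_n(X_i,w)|^2.$$

Combining these bounds with Parseval's identity, we obtain

$$\int W\,d\mu_+\le\frac{12N^3}M\,\mathbb E\big[|q|^2\mathbf 1_{w>0}\big].$$

Now apply (11) to each term of $W$. By (15) and the choice of $M$,

$$\mathbb E[\Phi\mathbf 1_{w<0}]\ge-13\,\Gamma\int W\,d\mu_+\ge-\epsilon\,\mathbb E\big[|q|^2\mathbf 1_{w>0}\big].$$

Together with (14), this gives $\mathbb E\Phi\ge0$. □

## 3 Dense infeasibility certificates

For dense certificates of infeasibility, the loss can be bounded for all systems with 2×2 constraints. The bound has the right growth in the number of such constraints.

**Theorem 5** *(a) Consider a system of scalar polynomial inequalities and $m$ constraints $G_j\in\mathcal S^2_+$ or $G_j\in\mathcal H^2_+$ with $\deg G_j\le d$. If $-1\in\mathcal M_d^{\rm den}$, then $-1\in\mathcal J^{\rm den}_{(2m+1)d}$.*

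*(b) Let $A_1,\dots,A_m$ be constant invertible complex 2×2 matrices. For the system*

$$A_jY_jA_j^*\in\mathcal H^2_+,\quad\|Y_j\|^2+|z_j|^2\le1\quad(j=1,\dots,m),\qquad\sum_{j=1}^mz_j^*Y_jz_j\le-2^{-m}$$

*in the variables $Y_j\in\mathcal H^2$ and $z_j\in\mathbb C^2$, we have $-1\in\mathcal M_1^{\rm den}$, but $-1\notin\mathcal J_r^{\rm den}$ for $1\le r\le m/75$.*

*Proof:* (a) Write the given certificate as $-1=\sigma+\sum_jG_j\bullet S_j$. Here $\sigma$ collects the scalar terms, and each $S_j$ is a sum of matrices $vv^*$ with $\deg v\le d$. Put

$$\tau_j=\tfrac12(1+\|G_j\|^2)\operatorname{tr}S_j.$$

Both $\tau_j$ and, by (4), $G_j\bullet S_j+\tau_j$ are sums of squares of polynomials of degree at most $2d$.

The Cayley–Hamilton theorem gives $(\operatorname{tr}S_j)S_j=S_j^2+(\det S_j)I$. By the Cauchy–Binet formula, $\det S_j$ is a sum of squares of polynomials of degree at most $2d$. Thus $\tau_jS_j$ is a sum of Jordan squares of polynomials of degree at most $3d$.

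For $T\subset\{1,\dots,m\}$, let $\tau_T=\prod_{j\in T}\tau_j$. Multiplying the certificate by $\tau_T$ gives

$$-\tau_T+\sum_{j\notin T}\tau_{T\cup\{j\}}=\tau_T\sigma+\sum_{j\in T}\tau_{T\setminus\{j\}}\,G_j\bullet(\tau_jS_j)+\sum_{j\notin T}\tau_T(G_j\bullet S_j+\tau_j).$$

The right side belongs to $\mathcal J^{\rm den}_{(2m+1)d}$. By downward induction on $|T|$, so does $-\tau_T$. The case $T=\emptyset$ is the assertion.

(b) The vectors $v_j=(A_j^*)^{-1}z_j$ give the matrix certificate.

For the lower bound, let $\mu_-$ be an atom of mass 3/4 at $-1/2$, and let $\mu_+$ be uniform on $[1/4,1/2]$ with mass 1/4. Expand a polynomial $Q$ of degree at most $r$ in the Legendre polynomials $L_i(8w-3)$. Since $|L_i(-7)|\le14^i$, the Cauchy–Schwarz inequality bounds $|Q(-1/2)|^2$ by $(r+1)^2196^r$ times the mean of $|Q|^2$ on $[1/4,1/2]$. So (11) holds with $\Gamma=3\cdot784^r$.

With $\epsilon=1/4$, the constants of Lemma 3 satisfy

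$$2M\le3744\cdot6272^r\le2^{25r},\qquad\lambda\ge2^{-75r}\ge2^{-m}.$$

Take independent triples $(Y_j,z_j,w_j)$ from Lemma 3 with $A=A_j$. The ball constraints always hold. Condition (3) for the $j$th cone constraint follows by conditioning on the other triples.

It remains to treat the last inequality. Let $Q$ be a real polynomial of degree at most $r$ in all the variables, let $\mathbb E_j$ average over the $j$th triple, and write $\|Q\|_2^2=\mathbb EQ^2$. Each monomial of $Q$ involves at most $r$ triples. Its orthogonal Efron–Stein decomposition [3] therefore has the form $Q=\sum_{|T|\le r}Q_T$, and

$$\sum_j\|Q-\mathbb E_jQ\|_2^2=\sum_T|T|\,\|Q_T\|_2^2\le r\|Q\|_2^2.$$

The variable $h_j=w_j+9/32$ has mean 0 and satisfies $|h_j|\le1$. It is independent of $\mathbb E_jQ$, so

$$\sum_j\mathbb E[h_jQ^2]=\sum_j\mathbb E\big[h_j(Q-\mathbb E_jQ)(Q+\mathbb E_jQ)\big]\le2\sqrt{mr}\,\|Q\|_2^2\le\frac m4\|Q\|_2^2.$$

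Since $m\ge75$, it follows that

$$\mathbb E\Big[\Big(-2^{-m}-\sum_jz_j^*Y_jz_j\Big)Q^2\Big]\ge\Big(\frac{\lambda m}{32}-2^{-m}\Big)\|Q\|_2^2\ge0.$$

Thus (3) holds for every constraint, and $-1\notin\mathcal J_r^{\rm den}$. □

## 4 Concluding remarks

The examples differ in their conditioning. Problem (1) has affine constraints, a strictly feasible point and, for $R=m$, small integer data. Its gap depends on the scaling: a diagonal congruence and a change of units reduce it to the case $R=1$, where Theorem 1(b) gives a relative error independent of $m$. No constant congruence removes the lower bounds of Theorems 2 and 5(b). Those examples are ill-conditioned, however, since (2) has no interior point and the system in Theorem 5(b) has margin $2^{-m}$.

For a matrix constraint, the loss can be avoided within the framework of [9]. Replace $G$ by $G\oplus0$, which has one extra zero row and column. Then

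$$(G\oplus0)\bullet\begin{pmatrix}0&v\\v^*&0\end{pmatrix}^2=v^*Gv,$$

so the Jordan relaxation of the padded problem equals the matrix relaxation of the original one. By the proof of Theorem 1(c), padding with 1 instead of 0 leaves the bounds of Theorem 1 in force.

The proof of Theorem 5(a) uses the Cayley–Hamilton identity in rank 2. We have not determined the corresponding factor for constraints of higher rank.
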